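# Wasserstein Newton's decrement: a sharp stopping criterion in probability space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the Wasserstein Newton's method for the Kullback–Leibler (KL) divergence solves a quadratic variational problem. We ask what its optimal value, $-\lambda^2$, reveals about the distance to the target. For a strongly log-concave target with condition number $\kappa$, we show that the error in the expectation of a Lipschitz function is at most $\lambda$ standard deviations, plus a remainder of order $\sqrt\kappa\,\lambda^2$. Bounded functions obey the same estimate with an additional term $\lambda^2\log^2(2/\lambda)$. The current iterate may be any probability measure, and the constants involve neither the dimension nor third derivatives. Both the leading coefficient and the factor $\sqrt\kappa$ are optimal. In particular, the worst total variation error has order $\min\{1,\lambda+\sqrt\kappa\,\lambda^2\}$. We also obtain sharp Hellinger and Wasserstein bounds, treat non-convex potentials, and show that no bound on the KL divergence is possible.

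## 1 Introduction

Sampling from a density $\rho^*\propto e^{-f}$ on $\mathbb R^d$ is a basic task in Bayesian inference and inverse problems. It can be posed as the minimization of $\mathrm D_{\rm KL}(\rho\|\rho^*)$ over probability measures. Under the Wasserstein metric, steepest descent for this problem gives overdamped Langevin dynamics (Jordan et al., 1998).

Wang and Li (2020) introduced the corresponding Newton's method. It moves particles along $\nabla\Phi$, where $\Phi$ minimizes
$$
J(\Phi)=\int\big(\Gamma_2(\Phi)-2L\Phi\big)\,d\rho. \tag{1}
$$
Here
$$
L\Phi=\Delta\Phi-\langle\nabla f,\nabla\Phi\rangle,\qquad \Gamma_2(\Phi)=|\nabla^2\Phi|^2+\langle\nabla\Phi,\nabla^2f\,\nabla\Phi\rangle,
$$
and $|\cdot|$ is the Euclidean or Frobenius norm. This form of $J$ contains no derivative of $\rho$, so it makes sense for every probability measure.

Their algorithms leave the stopping rule open, and the two obvious candidates have drawbacks. The squared gradient norm is the relative Fisher information, which can be huge even when $\rho/\rho^*$ is uniformly close to one. The length of the Newton's step is not a valid criterion. For $\rho^*=N(0,1)$ and $\rho=N(0,s)$, the step is $\frac{1-s}{1+s}x$, whose $L^2(\rho)$ norm vanishes as $s\to0$.

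In Euclidean optimization one uses the Newton's decrement. Its analogue here is
$$
\lambda(\rho)^2=-\inf_{\Phi\in C_c^\infty(\mathbb R^d)}J(\Phi). \tag{2}
$$
This suggests the following questions. *Does a small decrement force $\rho$ to be close to $\rho^*$? In which sense? Is the guarantee independent of the dimension and of the conditioning of the target, as one hopes for a Newton's method?*

In this paper we answer these questions under the following assumption.

**Assumption 1.** The function $f$ is smooth. There are $0<\alpha\le\beta$ and a constant symmetric matrix $K\succeq0$ such that, for all $x$,
$$
\|\nabla^2f(x)-K\|_{\rm op}\le\beta, \tag{H1}
$$
$$
\nabla^2f(x)\succeq\alpha I. \tag{H2}
$$

We set $\kappa=\beta/\alpha$. The choice $K=0$ gives the usual condition number. Every Gaussian target, however anisotropic, is covered with $\kappa=1$. We write $\operatorname{sd}(\psi)$ for the standard deviation of $\psi$ under $\rho^*$, and $C$ for universal constants.

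**Theorem 1 (Error bounds from the Newton's decrement).** *Suppose that Assumption 1 holds. Let $\rho$ be a probability measure with $\lambda=\lambda(\rho)<\infty$. For every Lipschitz function $\psi$,*
$$
\Big|\int\psi\,d\rho-\int\psi\,d\rho^*\Big|\le\lambda\operatorname{sd}(\psi)+C\sqrt\kappa\,\lambda^2\,\frac{\operatorname{Lip}(\psi)}{\sqrt\alpha}. \tag{3}
$$
*If $0<\lambda\le1$, then for every bounded measurable $\psi$,*
$$
\Big|\int\psi\,d\rho-\int\psi\,d\rho^*\Big|\le\lambda\operatorname{sd}(\psi)+C\Big(\sqrt\kappa+\log^2\frac2\lambda\Big)\lambda^2\,\|\psi\|_\infty. \tag{4}
$$
*The Hellinger and Wasserstein-2 distances satisfy*
$$
\mathrm H(\rho,\rho^*)^2\le C\sqrt\kappa\,\lambda^2,\qquad \alpha\,W_2(\rho,\rho^*)^2\le C\kappa\,\lambda^2. \tag{5}
$$

Thus conditioning affects expectations only at second order in $\lambda$. Table 1 lists the resulting bounds. Its first row uses $\operatorname{sd}\le\frac12$ for indicator functions, and its second row uses the Poincaré inequality $\operatorname{sd}(\psi)\le\operatorname{Lip}(\psi)/\sqrt\alpha$.

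| Error | Upper bound | Optimal features |
|---|---|---|
| $\mathrm{TV}$ | $\frac12\lambda+C(\sqrt\kappa+\log^2\frac2\lambda)\lambda^2$ | $\frac12$ and $\sqrt\kappa$ |
| $\sqrt\alpha\,W_1$ | $\lambda+C\sqrt\kappa\,\lambda^2$ | $1$ and $\sqrt\kappa$ |
| $\mathrm H$ | $C\kappa^{1/4}\lambda$ | $\kappa^{1/4}$ |
| $\sqrt\alpha\,W_2$ | $C\kappa^{1/2}\lambda$ | $\kappa^{1/2}$ |
| $\mathrm D_{\rm KL}$ | none exists | |

Table 1: What the decrement certifies. The lower bounds are proved in section 5.

Among earlier second-order methods in probability space, Detommaso et al. (2018) treat the Stein variational setting, and Li (2020) studies the metric defined by the Wasserstein Hessian. The analysis of Wang and Li (2020) identifies the optimality gap with $\lambda^2/2$ up to higher-order terms, assuming that the Hessian is bounded by the metric. The term $|\nabla^2\Phi|^2$ rules this assumption out for the KL divergence. The recent guarantees of Lascu and Suzuki (2026), for bounded Hessians, and of Wan et al. (2026), for potential-interaction energies, do not cover this case either.

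The closest inequalities come from Stein's method. For the standard Gaussian target, $\lambda$ is at most the Stein discrepancy (Remark 3). Ledoux et al. (2015), following Nourdin et al. (2014), bound $W_2$ by that discrepancy, and the entropy by the discrepancy together with the Fisher information. Their extension to other targets uses conditions on $\Gamma_3$. Fathi and Mikulincer (2020) bound transport distances between invariant measures of diffusions. Bogachev et al. (2018) obtain stronger distances using derivatives of the diffusion matrices. The decrement differs from these discrepancies in charging drift errors only through $(\nabla^2f)^{-1}$. This is what produces the term $\sqrt\kappa\,\lambda^2$. We are not aware of earlier error bounds in terms of the decrement (2).

Three known ideas enter the proof. Propagating a Stein identity along the semigroup is taken from Nourdin et al. (2014) and Ledoux et al. (2015). Differentiating a nonlinear function of several heat flows is the Bellman function method (Petermichl and Volberg, 2002; Carbonaro and Dragičević, 2013). Using positivity to pass from weak-type control to $L^1$ control appears in De Philippis and Rindler (2016).

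The rest of the paper is arranged as follows. Section 2 recalls the background. Section 3 proves a decomposition of measures with small decrement. Section 4 deduces Theorem 1 and treats non-convex potentials. Section 5 gives the matching examples. Notation and the longer proofs are in the appendices.

## 2 Review on Newton's decrements and Langevin semigroups

In this section we recall the Euclidean result that motivates Theorem 1, and the semigroup facts that we use.

### 2.1 Finite dimensional Newton's decrement

Let $E$ be a self-concordant function with parameter $M$, meaning $|\nabla^3E[v,v,v]|\le2M(\nabla^2E[v,v])^{3/2}$, and with nondegenerate Hessian. Its decrement at $x$ is given by $\lambda^2=\langle\nabla E,(\nabla^2E)^{-1}\nabla E\rangle$. If $M\lambda<1$, the distance to the minimizer in the local Hessian norm is at most
$$
\frac{\lambda}{1-M\lambda}=\lambda+M\lambda^2+\cdots
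$$
(Nesterov, 2004, Theorem 4.1.13). Estimates (3) and (4) have the same shape, with $\sqrt\kappa$ in the role of $M$.

### 2.2 Gamma calculus

Let $\delta W=-\nabla\cdot W+\langle\nabla f,W\rangle$ be the adjoint of $\nabla$ in $L^2(\rho^*)$. It acts on matrix fields row by row. Bochner's formula reads
$$
\Gamma_2(\Phi)-(L\Phi)^2=\delta\big(L\Phi\,\nabla\Phi-\nabla^2\Phi\,\nabla\Phi\big). \tag{6}
$$
In particular, $\int\Gamma_2(\Phi)\,d\rho^*=\int(L\Phi)^2d\rho^*$ for $\Phi\in C_c^\infty$.

### 2.3 Langevin semigroup

Suppose that $f$ is smooth with bounded Hessian and that $e^{-f}$ is integrable. Let $P_t$ be the semigroup of $dX_t=-\nabla f(X_t)dt+\sqrt2\,dB_t$. It is symmetric in $L^2(\rho^*)$, and it acts on vectors and matrices entrywise. If $\nabla^2f\succeq cI$ with $c\ne0$, then
$$
|\nabla P_t\psi|^2\le e^{-2ct}P_t|\nabla\psi|^2,\qquad |\nabla P_t\psi|^2\le\frac{c}{e^{2ct}-1}P_t|\psi|^2 \tag{7}
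$$
(Bakry et al., 2014, Theorem 4.7.2). Summing over entries extends both bounds to vector-valued $\psi$.

For a finite signed measure $\nu$, we denote by $\nu_t$ the *density of $\nu P_t$ with respect to $\rho^*$*. It is smooth for $t>0$ and solves $\partial_t\nu_t=L\nu_t$. It is positive if $\nu\ge0$ and $\nu\neq0$, and $\nu_t\rho^*\to\nu$ weakly as $t\to0$. As the one exception to this notation, we call this density $q_t$ when $\nu=\rho$, and we write $\rho_t=q_t\rho^*$. The Fisher information of a positive function $w$ is
$$
\mathcal I(w)=\int\frac{|\nabla w|^2}{w}\,d\rho^*.
$$

## 3 Wasserstein Newton's decrement

In this section we show that $\rho$ is a multiple of $\rho^*$, plus an $L^2$ perturbation of size $\lambda$, plus a signed measure that is stationary up to an error $O(\lambda^2)$.

### 3.1 Dual formulation

**Proposition 2.** *Under (H2), $\lambda(\rho)$ is the least constant $\lambda$ such that $|\int L\Phi\,d\rho|\le\lambda(\int\Gamma_2(\Phi)d\rho)^{1/2}$ on $C_c^\infty$. When it is finite, its square is the minimum of $\int(|A|^2+\langle u,\nabla^2f\,u\rangle)d\rho$ over symmetric matrix fields $A$ and vector fields $u$ with*
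$$
\int L\Phi\,d\rho=\int\big(A:\nabla^2\Phi+\langle u,\nabla^2f\,\nabla\Phi\rangle\big)d\rho,\qquad\Phi\in C_c^\infty. \tag{8}
$$

**Proof.** Optimizing (2) over multiples of $\Phi$ gives the first claim. The second follows from the Cauchy–Schwarz inequality and the Riesz theorem on the closure of $\{(\nabla^2\Phi,\nabla\Phi)\}$. ∎

**Remark 3.** Equation (8) says that $\rho$ is stationary for the operator with diffusion matrix $I-A$ and drift $-\nabla f-\nabla^2f\,u$. Hence Theorem 1 also bounds the bias of perturbed Langevin dynamics, without regularity or positivity of $I-A$. For the standard Gaussian target and $u=0$, the matrix $I-A$ is a Stein kernel in the sense of Ledoux et al. (2015), and $\|A\|_{L^2(\rho)}$ is the Stein discrepancy.

The dilation $x\mapsto\sqrt\beta\,x$ preserves $\lambda$, $\kappa$ and (3)–(5). **In the proofs of sections 3 and 4 and in Appendix B, we take $\beta=1$ and $\alpha=1/\kappa$.** The remaining statements of this section use the same normalization. Set
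$$
Q=(K+I)^{1/2},\qquad \mathcal N(\Phi)=\big(|\nabla^2\Phi|^2+|Q\nabla\Phi|^2\big)^{1/2}.
$$
Then $|\nabla\Phi|\le\mathcal N(\Phi)$, and (H1) gives $\Gamma_2(\Phi)\le\mathcal N(\Phi)^2$. Let $\mu$ be the least constant such that
$$
\Big|\int L\Phi\,d\rho\Big|\le\mu\,\|\mathcal N(\Phi)\|_{L^2(\rho)},\qquad\Phi\in C_c^\infty. \tag{9}
$$
Under Assumption 1 we have $\mu\le\lambda$.

### 3.2 Local equilibrium

In this subsection we assume (H1), integrability of $e^{-f}$, and $\mu<\infty$. Condition (H2) is used only where stated. Let $\mathcal A$ be the class of smooth $\Phi$ for which $\Phi$, $\nabla\Phi$, $\nabla^2\Phi$ and $L\Phi$ are bounded. The first lemma commutes $\nabla^2$ with $P_t$ without differentiating $\nabla^2f$.

**Lemma 4.** *Let $\Phi\in\mathcal A$ and $n_t=(P_t|\nabla\Phi|^2)^{1/2}$. Then $P_t\Phi\in\mathcal A$ and $LP_t\Phi=P_tL\Phi$. For $0<t\le2$,*
$$
\big|\nabla^2P_t\Phi-e^{-tK}P_t(\nabla^2\Phi)e^{-tK}\big|+\big|Q(\nabla P_t\Phi-e^{-tK}P_t\nabla\Phi)\big|\le Cn_t, \tag{10}
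$$
$$
\mathcal N(P_t\Phi)\le Ct^{-1/2}n_t. \tag{11}
$$
*For $1\le t\le2$, we have $\mathcal N(P_t\Phi)^2\le CP_t(\Phi^2)$. Under (H2), for all $t>0$,*
$$
\mathcal N(P_t\Phi)\le C(1+t^{-1/2})e^{-\alpha t}n_t,\qquad\int_1^\infty\|\mathcal N(P_s\Phi)\|_\infty\,ds\le C\sqrt\kappa\,\|\Phi\|_\infty. \tag{12}
$$

**Lemma 5.** *We have $\mathcal I(q_t)\le C\mu^2$ for $1\le t\le2$, and $\mathrm H(\rho_1,\rho_2)\le C\mu$. Under (H2), $\mathcal I(q_t)^{1/2}\le C\mu(1+t^{-1/2})e^{-\alpha t}$ for all $t>0$.*

Such smoothing estimates give only $\mathcal I(q_t)\le C\mu^2/t$ near $t=0$, which is not integrable. To compare $\rho$ with $\rho_1$ we use a different estimate, formulated for signed measures.

**Definition 6.** A finite signed measure $\sigma$ *has defect* $a$, where $a$ is a finite nonnegative measure, if
$$
\Big|\int L\Phi\,d\sigma\Big|\le\int\mathcal N(\Phi)\,da,\qquad\Phi\in C_c^\infty. \tag{13}
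$$

For a finite measure $w\ge0$, let
$$
\mathcal E(\sigma|w)=\int\big(\sqrt{w^2+\sigma^2}-w\big),
$$
computed from densities with respect to any dominating measure. The integrand is quadratic in $\sigma$ where $|\sigma|\le w$ and linear elsewhere, up to constants. Moreover, $\mathcal E(\sigma|w)\le|\sigma|(\mathbb R^d)$.

**Proposition 7.** *Let $\sigma$ have defect $a$, and let $w\neq0$ be a finite nonnegative measure. Set*
$$
S=\mathcal E(\sigma|w),\qquad E=\mathcal E(a|w)+\int_0^1\mathcal I(w_t)\,dt,\qquad r_t=\sigma_t/w_t.
$$
*Let $\phi$ be smooth on an interval containing all values of $r_t$, and suppose that*
$$
|\phi(r)|+(1+|r|)^2|\phi'(r)|+(1+|r|)^3|\phi''(r)|\le M
$$
*there. Then for every $0<\tau<1$,*
$$
\Big|\int w_\tau\phi(r_\tau)\,d\rho^*-\int w_1\phi(r_1)\,d\rho^*\Big|\le CM\sqrt{E(S+E)}.
$$

Lemmas 4 and 5 and Proposition 7 are proved in Appendix B. We apply the proposition twice. The first application concerns the triangular discrimination
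$$
\mathrm T(\nu,\nu')=\int\frac{(\nu-\nu')^2}{\nu+\nu'},
$$
which lies between $\mathrm H^2$ and $2\mathrm H^2$.

**Proposition 8 (Local equilibrium).** $\mathrm T(\rho,\rho_1)\le C\mu^2$.

**Proof.** Write $T=\mathrm T(\rho,\rho_1)\le2$. By (9) and the Riesz theorem, $\rho$ has defect $g\rho$ for some $g\ge0$ with $\|g\|_{L^2(\rho)}\le\mu$. Integration by parts shows that $\rho_1$ has defect $|\nabla q_1|\rho^*$. Hence $\sigma=\rho-\rho_1$ has defect $a=a'+a''$, where
$$
a'=g\,(\rho\wedge\rho_1)+|\nabla q_1|\rho^*,\qquad a''=g\,(\rho-\rho_1)_+.
$$
Take $w=\rho_1$. We have $\sqrt{w^2+a^2}-w\le a'^2/(2w)+a''$. Lemma 5 and (A.2) therefore give
$$
E\le\mu^2+\mathcal I(q_1)+\mu\sqrt{2T}+\int_1^2\mathcal I(q_t)\,dt\le C\mu^2+\mu\sqrt{2T}.
$$
Also $S=\int\sigma^2/(\sqrt{w^2+\sigma^2}+w)\le2T$.

Choose $\phi(r)=1/(2+r)$ on $(-1,\infty)$. Then
$$
\int w_t\phi(r_t)\,d\rho^*=\int\frac{q_{t+1}^2}{q_t+q_{t+1}}\,d\rho^*=\frac12+\frac14\mathrm T(\rho_t,\rho_{t+1}).
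$$
Apply Proposition 7 and let $\tau\to0$. Lower semicontinuity and Lemma 5 yield
$$
T\le C\mu^2+C\sqrt{E(T+E)}\le C\mu^2+\tfrac12T+CE.
$$
Thus $T\le C\mu^2+C\mu\sqrt T$, which proves the claim. ∎

### 3.3 Second-order decomposition

We now use the exact form of the Hessian, which was discarded in passing from $\lambda$ to $\mu$.

**Theorem 9.** *Suppose that Assumption 1 holds and $\lambda<\infty$. Then*
$$
\rho=c\rho^*+k\rho_1+\sigma,\qquad\|k\|_{L^2(\rho_1)}\le\lambda,\qquad c=1-\int k\,d\rho_1, \tag{14}
$$
*where $\sigma$ has total mass zero and has a defect $a$ with $a(\mathbb R^d)\le C\lambda^2$.*

**Proof.** Let $(A,u)$ be the minimizer in Proposition 2, and let $\Xi(\Phi)$ be the integrand on the right of (8). Put $g^2=|A|^2+\langle u,\nabla^2f\,u\rangle$. Then $\|g\|_{L^2(\rho)}=\lambda$ and $|\Xi(\Phi)|\le g\,\Gamma_2(\Phi)^{1/2}$.

Set $\xi=|\nabla\log q_1|$. For $\Phi\in C_c^\infty$, let $X$, $Y$, $Z$ be the $L^2(\rho_1)$ norms of $\Gamma_2(\Phi)^{1/2}$, $L\Phi$ and $\xi\nabla\Phi$. Convexity of $f$ gives $|\nabla^2\Phi|^2\le\Gamma_2(\Phi)$. Integrating (6) against $\rho_1$, we obtain
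$$
X^2-Y^2=\int\big\langle L\Phi\,\nabla\Phi-\nabla^2\Phi\,\nabla\Phi,\ \nabla\log q_1\big\rangle\,d\rho_1\le(X+Y)Z.
$$
Hence $X\le Y+Z$. Since $\rho\wedge\rho_1$ is dominated by both $\rho$ and $\rho_1$,
$$
\Big|\int\Xi(\Phi)\,d(\rho\wedge\rho_1)\Big|\le\lambda X\le\lambda\|L\Phi\|_{L^2(\rho_1)}+\lambda\|\xi\nabla\Phi\|_{L^2(\rho_1)}.
$$
Apply the Hahn–Banach theorem on $L^2(\rho_1)\times L^2(\rho_1;\mathbb R^d)$, normed by the sum of the two norms. It yields a function $k$ and a vector field $j$, each of norm at most $\lambda$, such that
$$
\int\Xi(\Phi)\,d(\rho\wedge\rho_1)=\int\big(kL\Phi+\xi\langle j,\nabla\Phi\rangle\big)\,d\rho_1.
$$
Define $c$ and $\sigma$ by (14). Since $\int L\Phi\,d\rho^*=0$, equation (8) becomes
$$
\int L\Phi\,d\sigma=\int\Xi(\Phi)\,d(\rho-\rho_1)_++\int\xi\langle j,\nabla\Phi\rangle\,d\rho_1.
$$
So $\sigma$ has defect $a=g(\rho-\rho_1)_++\xi|j|\rho_1$. By (A.2), Proposition 8 and Lemma 5, its mass is at most
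$$
\lambda\sqrt{2\mathrm T(\rho,\rho_1)}+\lambda\,\mathcal I(q_1)^{1/2}\le C\lambda^2.\qquad∎
$$

## 4 Error analysis of the stopping criterion

In this section we prove Theorem 1 and then consider non-convex potentials. Let $c$, $k$, $\sigma$ and $a$ be as in Theorem 9.

For $\psi\in C_c^\infty$, (7) and (H2) show that $P_t\psi$ converges boundedly to a constant. As $\sigma$ has mass zero,
$$
\int P_s\psi\,d\sigma=-\int_s^\infty\!\!\int LP_t\psi\,d\sigma\,dt.
$$
Inequality (13) extends to $\mathcal A$; see Appendix A. Taking $s=0$ and $s=1$ and using (12), we obtain
$$
\Big|\int\psi\,d\sigma\Big|\le C\kappa\lambda^2\operatorname{Lip}(\psi),\qquad\|\sigma_1\|_{L^1(\rho^*)}\le C\sqrt\kappa\,\lambda^2. \tag{15}
$$

### 4.1 Error analysis in distance

**Proof of (5).** For $W_2$ we use the argument of Otto and Villani (2000). The curve $\rho_t$ solves the continuity equation with velocity $-\nabla\log q_t$. The superposition principle (Ambrosio et al., 2008, Theorem 8.2.1) therefore gives $W_2(\rho_s,\rho_{s'})\le\int_s^{s'}\mathcal I(q_t)^{1/2}dt$ for $0<s<s'$. Lemma 5 and lower semicontinuity yield
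$$
W_2(\rho,\rho^*)+W_2(\rho_1,\rho^*)\le C\kappa\lambda. \tag{16}
$$
This contains the second bound in (5), because $\alpha=1/\kappa$.

Next, let $T_1=\mathrm T(\rho_1,\rho^*)$, and let $\psi$ be $(q_1-1)/(q_1+1)$ minus its $\rho^*$-mean. Then
$$
\int\psi\,d\rho_1=T_1,\qquad\|\psi\|_\infty\le2,\qquad\|\psi\|_{L^2(\rho^*)}^2\le T_1.
$$
By (A.1), $\|P_1\psi\|_{L^2(\rho_1)}\le3\sqrt{T_1}$. Integrating $P_1\psi$ against (14) and using (15), we get
$$
T_1=\int kP_1\psi\,d\rho_1+\int\psi\,\sigma_1\,d\rho^*\le3\lambda\sqrt{T_1}+C\sqrt\kappa\,\lambda^2.
$$
Therefore
$$
\mathrm H(\rho_1,\rho^*)^2\le T_1\le C\sqrt\kappa\,\lambda^2. \tag{17}
$$
Proposition 8 and the triangle inequality finish the proof. ∎

### 4.2 Error analysis in expectations

**Proof of (3).** By (16), $\rho$ and $\rho_1$ have finite second moments, so $|\sigma|$ has a finite first moment. Truncation, cutoff and mollification then extend the first bound in (15) to all Lipschitz $\psi$. We may assume $\int\psi\,d\rho^*=0$. By (14), (15) and (A.1),
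$$
\Big|\int\psi\,d\rho\Big|\le\lambda\big(\operatorname{sd}(\psi)+\operatorname{Lip}(\psi)W_2(\rho_1,\rho^*)\big)+C\kappa\lambda^2\operatorname{Lip}(\psi).
$$
Now use (16) and $\kappa=\sqrt\kappa/\sqrt\alpha$. ∎

For bounded functions we need the mass of $|\sigma|$ itself. This is the second application of Proposition 7.

**Lemma 10.** *If $0<\lambda\le1$, then $|\sigma|(\mathbb R^d)\le C(\sqrt\kappa+\log^2(2/\lambda))\lambda^2$.*

**Proof.** Let $N=|\sigma|(\mathbb R^d)<\infty$, $m=\rho^*+\rho_1$ and $z_t=\sigma_t/m_t$. Since $\rho\ge0$, $|c|\le2$ and $|k|\le1+k^2$, we have $-\sigma\le2m+k^2\rho_1$. The semigroup preserves this inequality, and $\sigma_\tau$ has mean zero. Hence
$$
\|\sigma_\tau\|_{L^1(\rho^*)}=2\int(\sigma_\tau)_-\,d\rho^*\le2\int m_\tau\min\{|z_\tau|,2\}\,d\rho^*+2\lambda^2. \tag{18}
$$

For $\theta\in[\lambda^2,2]$, apply Proposition 7 with $w=\theta m$ and $\phi(r)=r^2/(1+r^2)$. Here $S\le N$. Moreover, $E\le C\lambda^2$, since $a(\mathbb R^d)\le C\lambda^2$ and $\mathcal I(w_t)\le\theta\,\mathcal I(q_{t+1})$. Integrate the resulting inequality against $d\theta/\theta$. With
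$$
\Lambda(z)=\int_{\lambda^2}^2\frac{z^2}{z^2+\theta^2}\,d\theta,
$$
this gives
$$
\int m_\tau\Lambda(z_\tau)\,d\rho^*\le\int m_1\Lambda(z_1)\,d\rho^*+C\lambda\log(2/\lambda)\sqrt{N+\lambda^2}.
$$
The function $\Lambda$ satisfies $\frac12(\min\{|z|,2\}-\lambda^2)\le\Lambda(z)\le2|z|$. Combining these bounds with (15) and (18), and letting $\tau\to0$, we find
$$
N\le C\sqrt\kappa\,\lambda^2+C\lambda\log(2/\lambda)\sqrt{N+\lambda^2}.
$$
Young's inequality completes the proof. ∎

**Proof of (4).** Subtract the $\rho^*$-mean from $\psi$, which at most doubles $\|\psi\|_\infty$. By (14) and (A.1),
$$
\Big|\int\psi\,d\rho\Big|\le\lambda\operatorname{sd}(\psi)+\big(\lambda\,\mathrm H(\rho_1,\rho^*)+|\sigma|(\mathbb R^d)\big)\|\psi\|_\infty.
$$
Apply (17) and Lemma 10. This completes the proof of Theorem 1. ∎

### 4.3 Error analysis for non-convex potentials

For non-convex $f$, Wang and Li (2020) add $\epsilon\int|\nabla\Phi|^2d\rho$ to (1). Let $\lambda_\epsilon$ be the decrement of this regularized problem. Let $C_P\in(0,\infty]$ be the least constant such that $\operatorname{sd}(\psi)^2\le C_P\int|\nabla\psi|^2d\rho^*$ on $C_c^\infty$.

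**Theorem 11.** *Suppose that $f$ is smooth, $e^{-f}$ is integrable, $\|\nabla^2f\|_{\rm op}\le\beta$ and $\epsilon=2\beta$. Let $M$ be the least constant such that $\mathrm H(\rho,\rho^*)^2\le M\lambda_\epsilon(\rho)^2$ for all $\rho$. Then*
$$
\tfrac14\beta C_P\le M\le C(1+\beta C_P).
$$

**Proof.** Take $\beta=1$ and $K=0$. Then $\mathcal N(\Phi)^2\le\Gamma_2(\Phi)+2|\nabla\Phi|^2\le3\mathcal N(\Phi)^2$, so $\lambda_\epsilon\le\mu\le\sqrt3\,\lambda_\epsilon$. The Poincaré inequality, extended by cutoff, gives
$$
\mathrm H(\rho_1,\rho^*)^2\le2\operatorname{sd}(\sqrt{q_1})^2\le\tfrac12C_P\,\mathcal I(q_1).
$$
Lemma 5 and Proposition 8 now prove the upper bound.

For the lower bound, let $\rho=(1+t\psi)\rho^*$, where $\psi$ is a $C_c^\infty$ function minus its mean. As $t\to0$,
$$
\mathrm H(\rho,\rho^*)^2=\tfrac14t^2\operatorname{sd}(\psi)^2+o(t^2),\qquad\lambda_\epsilon^2\le\mathcal I(1+t\psi)=t^2\int|\nabla\psi|^2d\rho^*+o(t^2).
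$$
Hence $C_P\le4M$. ∎

Thus the regularized decrement gives such a bound exactly when the target has a spectral gap. At this level of regularization, the square-root gain in (5) is lost.

## 5 Analytical examples

In this section we verify the last column of Table 1.

**Example 1 (The leading coefficient).** Take any target satisfying Assumption 1 and any bounded $\psi$ with mean zero. Let $\rho=(1+t\psi)\rho^*$, where $t>0$ and $t\|\psi\|_\infty<1$. By the identity following (6),
$$
\Big|\int L\Phi\,d\rho\Big|\le t\operatorname{sd}(\psi)\Big(\int\Gamma_2(\Phi)\,d\rho^*\Big)^{1/2},\qquad\text{so}\qquad\lambda\le\frac{t\operatorname{sd}(\psi)}{\sqrt{1-t\|\psi\|_\infty}}.
$$
On the other hand, $\int\psi\,d\rho=t\operatorname{sd}(\psi)^2$. Letting $t\to0$ shows that the coefficient of $\lambda\operatorname{sd}(\psi)$ cannot be lowered for any target. If $\psi$ takes only the values $\pm1$, then $\mathrm{TV}=t/2$ and $\lambda\le t/\sqrt{1-t}$. For $W_1$, take $\rho^*=N(0,1)$ and $\rho=N(t,1)$. Then $\int L\Phi\,d\rho=-t\int\Phi'd\rho$, so $\lambda\le t=W_1$.

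For the remaining examples, fix $\kappa\ge1$ and $0<\ell\le1$. Choose a smooth even $f$ on $\mathbb R$ with $1\le f''\le\kappa$ such that

- $f''=\kappa$ at the points $0$ and $\pm\sqrt\kappa$;
- $f''-1$ has compact support and integral at most $1$.

Assumption 1 holds with $K=0$, $\alpha=1$ and $\beta=\kappa$. We have $|f'(x)-x|\le\frac12$. Hence $f(x)-f(0)\le|x|$ on $[-1,1]$, and the target density satisfies $\rho^*(0)\le1$.

**Example 2 (Total variation and Hellinger distances).** Let
$$
\rho=(1-p)(1+t\operatorname{sign}x)\rho^*+p\,\delta_0,\qquad p=\frac{\ell^2}2,\qquad t=\min\Big\{1,\frac{\sqrt\kappa\,\ell^2}4\Big\},
$$
where $\delta_x$ is the point mass at $x$. Since $\rho^*L\Phi=(\rho^*\Phi')'$,
$$
\int L\Phi\,d\rho=p\,\Phi''(0)-2(1-p)t\rho^*(0)\Phi'(0).
$$
Also $\int\Gamma_2(\Phi)d\rho\ge p\,(\Phi''(0)^2+\kappa\Phi'(0)^2)$. The Cauchy–Schwarz inequality gives
$$
\lambda^2\le p+\frac{4t^2}{p\kappa}\le\ell^2.
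$$
Comparing the masses of $(-\infty,0)$ gives $\mathrm H\ge\mathrm{TV}\ge t/2$. For $\ell=\kappa^{-1/4}$, both distances are at least $1/8$. A small mass at a point of high curvature makes it expensive to move anything across that point, and this hides a large imbalance between the two sides.

**Example 3 (Wasserstein distances).** Let $\rho=(1-p)\rho^*+p\,\delta_{\sqrt\kappa}$ with $p=\ell^2/4$. The same argument gives $\lambda^2\le p\,(1+f'(\sqrt\kappa)^2/\kappa)\le\ell^2$. The target has mean zero and second moment at most one. Comparing first and second moments gives
$$
W_1(\rho,\rho^*)\ge\tfrac14\sqrt\kappa\,\ell^2,\qquad W_2(\rho,\rho^*)\ge\tfrac12\sqrt\kappa\,\ell-1.
$$

**Example 4 (Smooth densities and the KL divergence).** The atoms above are inessential. Let $\rho^h$ be the convolution of $\rho$ with a smooth probability density supported in $[-h,h]$, and let $\omega$ be the modulus of continuity of $f''$. Apply Proposition 2 to the translates $\Phi(\cdot+y)$ and average over $y$. Since $|f'(x+y)-f'(x)|\le\kappa h$ and $f''(x)\le(1+\omega(h))f''(x+y)$,
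$$
\lambda(\rho^h)\le\sqrt{1+\omega(h)}\,\lambda(\rho)+\kappa h.
$$
By (2), $\lambda^2$ is convex and vanishes at $\rho^*$. So the smooth positive densities $(1-h)\rho^h+h\rho^*$ obey the same bound. By lower semicontinuity, all the lower bounds above persist as $h\to0$, and the KL divergence tends to infinity. Taking $\kappa=1$, we see that even a Gaussian target admits smooth positive densities with arbitrarily small decrement and arbitrarily large KL divergence.

Examples 1 and 2, together with (4), determine the worst case.

**Corollary 12.** *Let $e_\kappa(\ell)$ be the supremum of $\mathrm{TV}(\rho,\rho^*)$ over all dimensions, all targets satisfying Assumption 1 with $\beta/\alpha=\kappa$, and all $\rho$ with $\lambda(\rho)\le\ell$. For $0<\ell\le1$,*
$$
C^{-1}\min\{1,\ell+\sqrt\kappa\,\ell^2\}\le e_\kappa(\ell)\le C\min\{1,\ell+\sqrt\kappa\,\ell^2\}.
$$
*Moreover, $e_\kappa(\ell)/\ell\to\frac12$ as $\ell\to0$, for every $\kappa$.*

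To guarantee a small total variation error $\varepsilon$, the correct stopping tolerance is therefore of order $\min\{\varepsilon,\ \varepsilon^{1/2}\kappa^{-1/4}\}$.

**Remark 13.** Minimizing $J$ over an affine model or a kernel space gives only a lower bound for $\lambda$. Under condition (A4) of Wang and Li (2020) with $\epsilon_1<1$, the restricted squared decrement is at least $(1-\epsilon_1)\lambda^2$, so it also gives a certificate. The criterion is meant for the law of the particles. An empirical measure always has $\lambda^2\ge d$, as one sees by prescribing $\nabla\Phi=0$ and $\nabla^2\Phi=I$ at its atoms.

## 6 Conclusion

The Wasserstein Newton's decrement is a dimension-free stopping criterion for sampling, although it does not control the objective function. At first order it bounds errors in expectations, measured in standard deviations, with constant one. The conditioning of the target enters through $\sqrt\kappa\,\lambda^2$, and this dependence cannot be improved. We do not know whether the lower-order term $\lambda^2\log^2(2/\lambda)$ in (4) is necessary.

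## Appendix A. Definitions and notations

Expressions such as $\nu\wedge\nu'$ and $(\nu-\nu')_+$ are computed from densities with respect to a dominating measure. For probability measures,
$$
\mathrm{TV}(\nu,\nu')=\frac12\int|\nu-\nu'|,\qquad\mathrm H(\nu,\nu')^2=\int(\sqrt\nu-\sqrt{\nu'})^2.
$$
The quantities $\mathrm{TV}$, $\mathrm H$, $\mathrm T$, $\mathrm D_{\rm KL}$, $W_1$ and $W_2$ are jointly lower semicontinuous under weak convergence. The total variation norm of a signed measure is also weakly lower semicontinuous. The triangle inequality in $L^2$ gives
$$
\|\psi\|_{L^2(\nu)}\le\|\psi\|_{L^2(\nu')}+\min\big\{\|\psi\|_\infty\mathrm H(\nu,\nu'),\ \operatorname{Lip}(\psi)W_2(\nu,\nu')\big\}. \tag{A.1}
$$
Since $\nu\ge(\nu+\nu')/2$ wherever $\nu>\nu'$, the Cauchy–Schwarz inequality gives
$$
\int g\,d(\nu-\nu')_+\le\|g\|_{L^2(\nu)}\sqrt{2\,\mathrm T(\nu,\nu')}. \tag{A.2}
$$

Fix a radially nonincreasing $\zeta\in C_c^\infty$ equal to one on the unit ball, and put $\zeta_R=\zeta(\cdot/R)$. Because $\nabla f$ grows at most linearly, $L\zeta_R$ is bounded uniformly in $R\ge1$. It also vanishes for $|x|<R$. We use three consequences.

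First, for $\Phi\in\mathcal A$, the gradient, Hessian and image under $L$ of $\zeta_R\Phi$ converge boundedly to those of $\Phi$. Hence (9), (13) and (B.2) below extend to $\mathcal A$.

Second, let $Z$ be smooth on $[\tau,1]\times\mathbb R^d$ with $\sup_t\|Z_t\|_{L^1(\rho^*)}<\infty$. If $(L-\partial_t)Z$ is nonnegative or integrable, then testing against $\zeta_R$ and letting $R\to\infty$ gives
$$
\int Z_\tau\,d\rho^*-\int Z_1\,d\rho^*=\int_\tau^1\!\!\int(L-\partial_t)Z\,d\rho^*dt. \tag{A.3}
$$

Third, for a smooth compactly supported vector field $W$, integration by parts gives
$$
\int(\delta W)^2d\rho^*=\int\Big(\sum_{i,j}\partial_iW_j\,\partial_jW_i+\langle W,\nabla^2f\,W\rangle\Big)d\rho^*.
$$
Assume (H1) with $\beta=1$. Summing over rows, and using cutoffs and Fatou's lemma, we obtain for every smooth matrix field $W$
$$
\int|\delta W|^2d\rho^*\le\int\big(|\nabla W|^2+|WQ|^2\big)\,d\rho^*. \tag{A.4}
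$$

## Appendix B. Proofs in section 3

Recall that $\beta=1$. Thus $\nabla^2f\succeq-I$, and (7) holds with $c=-1$.

### B.1 Proof of Lemma 4

Let $D=\nabla^2f-K$, so that $\|D\|_{\rm op}\le1$. Let $M_{s,t}$ solve $\partial_tM_{s,t}=-\nabla^2f(X_t)M_{s,t}$ with $M_{s,s}=I$. If $\psi\in C^1$ has bounded gradient, differentiation in the starting point gives $\nabla P_t\psi=\mathbb E[M_{0,t}^T\nabla\psi(X_t)]$. Moreover,
$$
\partial_s\big(e^{-sK}M_{s,t}^T\big)=e^{-sK}D(X_s)M_{s,t}^T.
$$
Integrating in $s$ and using the Markov property, we get
$$
\nabla P_t\psi=e^{-tK}P_t\nabla\psi-R_t\psi,\qquad R_t\psi=\int_0^te^{-sK}P_s(D\nabla P_{t-s}\psi)\,ds. \tag{B.1}
$$

Let $0<s<t\le2$. The first bound in (7) gives $P_s|D\nabla P_{t-s}\Phi|^2\le Cn_t^2$. We also have $\|e^{-sK}\|_{\rm op}\le1$ and $\|Qe^{-sK}\|_{\rm op}\le Cs^{-1/2}$. Together with the second bound in (7), these yield
$$
|QR_t\Phi|+|\nabla R_t\Phi|\le Cn_t\int_0^ts^{-1/2}ds\le Cn_t.
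$$
Differentiation under the integral is justified because $n_t$ is bounded.

Next apply (B.1) to each $\partial_i\Phi$, and use the second bound in (7) for $\nabla\Phi$. The Jacobian of $P_t\nabla\Phi$ then satisfies
$$
\big|\nabla(P_t\nabla\Phi)-P_t(\nabla^2\Phi)e^{-tK}\big|\le\int_0^tP_s\big|\nabla(P_{t-s}\nabla\Phi)\big|\,ds\le Cn_t\int_0^t(t-s)^{-1/2}ds.
$$
Since $\nabla^2P_t\Phi=e^{-tK}\nabla(P_t\nabla\Phi)-\nabla R_t\Phi$, this proves (10). The same formula and (B.1) give (11), because
$$
|\nabla(P_t\nabla\Phi)|+|Qe^{-tK}P_t\nabla\Phi|\le Ct^{-1/2}n_t.
$$
Itô's formula gives $LP_t\Phi=\partial_tP_t\Phi=P_tL\Phi$. Hence $P_t\Phi\in\mathcal A$ for $t\le2$, and for all $t$ by the semigroup property.

For $t\ge1$, apply (11) at time $1/2$ to $P_{t-1/2}\Phi$. This gives
$$
\mathcal N(P_t\Phi)^2\le CP_{1/2}|\nabla P_{t-1/2}\Phi|^2.
$$
The claim for $1\le t\le2$ follows from (7) with $c=-1$. The bounds (12) follow from (11) and from (7) with $c=\alpha\le1$, using
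$$
\int_0^\infty\Big(\frac{\alpha}{e^{2\alpha t}-1}\Big)^{1/2}dt=\frac{\pi}{2\sqrt\alpha}.\qquad∎
$$

### B.2 Proof of Lemma 5

Fix $t$, and suppose that $\mathcal N(P_t\Phi)\le\gamma n_t$ for all $\Phi\in C_c^\infty$. By (9),
$$
\Big|\int\langle\nabla\Phi,\nabla q_t\rangle\,d\rho^*\Big|=\Big|\int LP_t\Phi\,d\rho\Big|\le\gamma\mu\,\|\nabla\Phi\|_{L^2(\rho_t)}.
$$
For an integer $n\ge2$, let $\eta(q)=\log\frac{q+1/n}{q+n}$ on $[0,\infty)$. This function is bounded, $0<\eta'\le1/q$, and $\eta^2/\eta'$ is bounded. Test with $\Phi=\zeta_R^2\,\eta(q_t)$, and put $V_R^2=\int\zeta_R^2\,\eta'(q_t)|\nabla q_t|^2d\rho^*$. With a constant $c_n$ independent of $R$, we obtain
$$
V_R^2\le\frac{c_n}RV_R+\gamma\mu\Big(V_R+\frac{c_n}R\Big).
$$
Let $R\to\infty$ and then $n\to\infty$. Monotone convergence gives $\mathcal I(q_t)\le\gamma^2\mu^2$. Both Fisher information bounds now follow from Lemma 4.

For $1\le t\le2$, Lemma 4 and (9) also give
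$$
\Big|\int\Phi\,\partial_tq_t\,d\rho^*\Big|=\Big|\int LP_t\Phi\,d\rho\Big|\le C\mu\|\Phi\|_{L^2(\rho_t)}.
$$
By duality, $\|\partial_t\sqrt{q_t}\|_{L^2(\rho^*)}\le C\mu$. Integrating over $[1,2]$ bounds $\mathrm H(\rho_1,\rho_2)$. ∎

### B.3 Proof of Proposition 7

We may assume $M=1$ and $E<\infty$. We write $\iint$ for integration against $d\rho^*dt$ over $[\tau,1]\times\mathbb R^d$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$.

**Step 1: propagation of the defect.** By (13) and the Hahn–Banach theorem in $L^1(a)$, there are a symmetric matrix field $A$ and a vector field $u$, with $|A|^2+|u|^2\le1$, such that
$$
\int L\Phi\,d\sigma=\int\big(A:\nabla^2\Phi+\langle u,Q\nabla\Phi\rangle\big)\,da. \tag{B.2}
$$
Define $F_t=e^{-tK}(Aa)_te^{-tK}$. This field is symmetric and satisfies
$$
|F_t|\le a_t,\qquad(L-\partial_t)F=KF+FK.
$$
For $\Phi\in C_c^\infty$ and $t\le1$, apply (B.2) to $P_t\Phi$ and use (10). This gives
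$$
\Big|\int\big(\sigma_tL\Phi-F_t:\nabla^2\Phi\big)\,d\rho^*\Big|\le\int\big(C+|e^{-tK}Qu|\big)\,n_t\,da.
$$
Integrate by parts on the left, and apply the Cauchy–Schwarz inequality for the measure $a+w$ on the right. We obtain
$$
\Big|\int\langle\nabla\Phi,\nabla\sigma_t+\delta F_t\rangle\,d\rho^*\Big|\le\gamma(t)\Big(\int(a_t+w_t)|\nabla\Phi|^2d\rho^*\Big)^{1/2}, \tag{B.3}
$$
where $\gamma(t)^2=\int(C+|e^{-tK}Qu|)^2\,a^2/(a+w)$. Diagonalizing $K$ shows that $\int_0^1|e^{-tK}Qu|^2dt\le\frac32$. Since $a^2/(a+w)\le2(\sqrt{w^2+a^2}-w)$,
$$
\int_0^1\gamma(t)^2dt\le CE. \tag{B.4}
$$

**Step 2: dissipation bounds.** The quantity $\mathcal E(\sigma|w)$ is the total variation of the vector measure $(w,\sigma)$ minus the mass of $w$. Hence it does not increase along the semigroup, and the same holds for $\mathcal E(a|w)$. From now on $\sigma$, $a$, $w$ and $F$ denote the time-dependent densities. Put
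$$
r=\sigma/w,\qquad b=a/w,\qquad G=F/w,\qquad h(z)=\sqrt{1+|z|^2}-1.
$$
Since $|G|\le b$, at every time we have
$$
\int wh(r)\,d\rho^*\le S,\qquad\int wh(G)\,d\rho^*\le\int wh(b)\,d\rho^*\le E. \tag{B.5}
$$

For a smooth function $\Theta$, a vector-valued $U$ and $z=U/w$, the equation $\partial_tw=Lw$ gives
$$
(L-\partial_t)\big(w\Theta(z)\big)=w\sum_i\nabla^2\Theta(z)[\partial_iz,\partial_iz]+\big\langle\nabla\Theta(z),(L-\partial_t)U\big\rangle. \tag{B.6}
$$
Take $\Theta=h$, for which $\nabla^2h\succeq(1+|z|^2)^{-3/2}I$. The last term in (B.6) vanishes for $U=\sigma$ and $U=a$. For $U=F$ it equals $2w|GK^{1/2}|^2/\sqrt{1+|G|^2}\ge0$. Also $|G|^2\le Ch(G)$ where $b\le4$. Therefore (A.3) and (B.5) give
$$
\iint\frac{w|\nabla r|^2}{(1+r^2)^{3/2}}\le S,\qquad\iint\mathbf 1_{\{b\le4\}}\,w\big(|\nabla b|^2+|\nabla G|^2+|GQ|^2\big)\le CE. \tag{B.7}
$$

**Step 3: the divergence of $F$.** Let $W=\chi(b/2)\sqrt w\,G$. Using $|G|\le b$, we have
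$$
|\nabla W|^2+|WQ|^2\le C\mathbf 1_{\{b\le4\}}\,w\big(|\nabla b|^2+|\nabla G|^2+|GQ|^2\big)+C\frac{|\nabla w|^2}w.
$$
Hence (A.4) and (B.7) imply $\iint|\delta W|^2\le CE$. On the open set $\{b<2\}$ we have $F=\sqrt w\,W$. There $\delta F=\sqrt w\,\delta W-W\nabla\sqrt w$ and $|W\nabla\sqrt w|\le|\nabla w|$. Consequently,
$$
\iint\mathbf 1_{\{b<2\}}\frac{|\delta F|^2}{w}\le CE. \tag{B.8}
$$

**Step 4: conclusion.** Define
$$
Z=w\phi(r)\chi(b),\qquad\Phi=\phi'(r)\chi(b),\qquad\Psi=\phi(r)\chi'(b),
$$
$$
Y=\mathbf 1_{\{b<2\}}\big((1+r^2)^{-3/4}|\nabla r|+|\nabla b|\big).
$$
By (B.7), $\iint wY^2\le C(S+E)$. The assumptions on $\phi$ give $(1+|r|)|\Phi|\le1$ and
$$
(1+|r|)|\nabla\Phi|+|\nabla\Psi|+|\Phi||\nabla r|\le CY,\qquad|\nabla\Phi||\nabla r|\le CY^2. \tag{B.9}
$$
Apply (B.6) with $U=(\sigma,a)$, and use $w\nabla r=\nabla\sigma-r\nabla w$. This gives
$$
(L-\partial_t)Z=\langle\nabla\Phi,\nabla\sigma\rangle-r\langle\nabla\Phi,\nabla w\rangle+w\langle\nabla\Psi,\nabla b\rangle. \tag{B.10}
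$$
All three terms are integrable, by (B.7) and (B.9). By the Cauchy–Schwarz inequality, the last two have integrals at most $C\sqrt{E(S+E)}$ in absolute value.

For the first term, test (B.3) with $\zeta_R\Phi$. For almost every $t$, (B.8) and (B.9) show that $(|\Phi|+|\nabla\Phi|)(|\nabla\sigma|+|\delta F|)$ is $\rho^*$-integrable. As $\Phi$ is bounded, we may let $R\to\infty$, so (B.3) holds for $\Phi$ itself. Since $a<2w$ wherever $\nabla\Phi\ne0$,
$$
\Big|\int\langle\nabla\Phi,\nabla\sigma\rangle\,d\rho^*\Big|\le C\Big(\int wY^2d\rho^*\Big)^{1/2}\bigg[\gamma(t)+\Big(\int_{\{b<2\}}\frac{|\delta F|^2}w\,d\rho^*\Big)^{1/2}\bigg].
$$
By (B.4) and (B.8), the time integral of the right side is at most $C\sqrt{E(S+E)}$. Hence (A.3) and (B.10) give
$$
\Big|\int Z_\tau\,d\rho^*-\int Z_1\,d\rho^*\Big|\le C\sqrt{E(S+E)}.
$$
Finally, $|w\phi(r)-Z|\le w\mathbf 1_{\{b\ge1\}}\le Cwh(b)$. By (B.5), removing the cutoff changes each of the two integrals by at most $CE$. ∎
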